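\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}

\title{Asymmetric Leaky Private Information Retrieval in Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asymmetric leaky private information retrieval (AL-PIR), a user retrieves one of $K$ messages from $N$ replicated databases (DBs). A budget $\epsilon$ limits the likelihood ratios of each query, and a budget $\delta$ limits what the user learns about the other messages. We ask how far the cost of AL-PIR can be reduced when many retrievals, from independent libraries, are coded jointly under the same budgets per retrieval. Joint coding gains nothing when $\epsilon=0$. We show that for $\epsilon>0$ it can beat every scheme that serves the retrievals separately.

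Let $N,K\geq2$ and $\lambda=(K-1)e^{-\epsilon}$. We give a scheme for large batches and a converse for every batch size. They determine both the optimal download cost and the optimal common randomness when $\lambda\leq1$ or $\lambda$ is an integer, provided that $\delta$ is at most an explicit threshold. The optimal cost is then $\frac{N}{N-1}-\big(\frac{N}{(N-1)\lambda}-1\big)\delta$ or $\frac{N}{N-1}-\frac{\delta}{N^{\lambda}-1}$, respectively. For all parameters, the bounds determine the overhead, that is, the download cost minus one, within a factor of $\frac{N}{N-1}$. Finally, without a DB privacy constraint, the factor by which batching reduces the optimal overhead tends to exactly $N-1$ as $\lambda\to0$ with $N$ fixed.
\end{abstract}

\section{Introduction}

A user who follows a changing collection of data, such as daily prices or reports, reveals its interests through each item it fetches. Private information retrieval (PIR) \cite{chor} hides these choices from the databases (DBs) at the price of additional download. Samy, Attia, Tandon and Lazos \cite{alpir} proposed to lower this price by tolerating bounded leakage in both directions, and named frequent retrieval as a motivation. Their analysis concerns a single retrieval. We study how much more the same leakage budgets can buy when many retrievals are served together.

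\textbf{Review of results under perfect privacy:}
With $K$ messages and $N$ non-colluding replicated DBs, Sun and Jafar \cite{sj} showed that the optimal download per desired bit is $1+\frac1N+\dots+\frac1{N^{K-1}}$. Tian \emph{et al.} \cite{tsc} attained it with short messages and answers of variable length. In symmetric PIR (SPIR), the user must learn nothing about the other messages. This costs $\frac N{N-1}$ in download and $\frac1{N-1}$ in common randomness \cite{spir}. Banawan and Ulukus \cite{bu} studied the retrieval of several messages from one library. They found the capacity when at least half of the library is requested, or when the number of requests divides the library size. Wang \emph{et al.} \cite{whs} gave simpler schemes for that problem.

\textbf{Leaky privacy for PIR:}
Toledo \emph{et al.} \cite{toledo} and Patel \emph{et al.} \cite{ppy} relaxed user privacy to differential privacy, and Samy \emph{et al.} \cite{lpir} studied the resulting capacity. Guo \emph{et al.} \cite{guo} kept perfect user privacy and found the optimal tradeoff with DB leakage. The AL-PIR model \cite{alpir} combines the two relaxations. For $\delta$ below explicit thresholds, it is shown there that
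\begin{equation}\label{eq:old}
1+\frac1{Ne^\epsilon-1}-\frac{\delta}{(Ne^\epsilon)^{K-1}-1}\ \leq\ D^*(\epsilon,\delta)\ \leq\ \frac N{N-1}-\frac{\delta e^\epsilon}{N^{K-1}-1}.
\end{equation}
Without a DB privacy constraint, the best published single-retrieval scheme that we know is due to Zhao \emph{et al.} \cite[Theorem 2]{zhao}. Its cost is
\begin{equation}\label{eq:zhao}
1+\frac{1-\big(1+(N-1)e^{-\epsilon}\big)^{-(K-1)}}{N-1}.
\end{equation}
Later variants add side information \cite{hb} or graph-based storage \cite{sk}. Leaky multi-message PIR is considered in \cite{allerton}; we have not had access to its text and make no comparison with it.

\textbf{Summary of contributions--}
We consider $m$ retrievals, one from each of $m$ independent libraries. Each requested index keeps its $\epsilon$ guarantee, even against a DB that knows all the other indices. Running an AL-PIR scheme $m$ times meets this requirement, and we allow arbitrary joint coding instead. The results depend on $K$ and $\epsilon$ only through
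\[
\lambda=(K-1)e^{-\epsilon}.
\]
\begin{itemize}
\item We construct a zero-error scheme for large batches. Each DB receives a list of messages. A listed desired message goes to one DB only, whereas a decoy goes to all of them. Coding across the batch lets the user pay for a decoy once, although it provides cover at $N$ DBs.
\item We prove lower bounds on the download cost and the common randomness for every batch size. They match the scheme when $\lambda\leq1$ or $\lambda$ is an integer, and $\delta$ is at most an explicit threshold. For all parameters, the bounds on the overhead are within a factor of $\frac N{N-1}$.
\item We prove a second converse that identifies the gain from batching for small $\lambda$. Without a DB privacy constraint, as $\lambda\to0$ with $N$ fixed, the optimal overhead is asymptotic to $\lambda$ for a single retrieval and to $\frac{\lambda}{N-1}$ for batches.
\end{itemize}

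\section{System Model: Batched AL-PIR}

Throughout, $N,K\geq2$ and $0\leq\epsilon<\infty$. Each of $N$ non-colluding DBs stores $m$ libraries. Library $i$ consists of messages $W_{i,1},\dots,W_{i,K}$. All $mK$ messages are independent and uniform on $L$ bits. The DBs share a random variable $S$ that is independent of the messages and unknown to the user.

The user has a demand $\kk=(k_1,\dots,k_m)\in[1:K]^m$. Let $v_i=(i,k_i)$ index the desired message of library $i$, and let $\cU_i$ index its other $K-1$ messages. Put $\cD=\{v_1,\dots,v_m\}$ and $\cU=\bigcup_i\cU_i$. The user draws discrete queries $Q=(Q_1,\dots,Q_N)$ from a law that depends on $\kk$, independently of the messages and $S$. The answer $A_n$ of DB$_n$ is a function of $Q_n$, the messages and $S$. We write $A=(A_1,\dots,A_N)$. The following conditions must hold for every demand.

\textbf{Correctness:} For a tolerance $\eta$ that will tend to zero,
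\begin{equation}\label{eq:correct}
H(W_\cD\mid Q,A)\leq\eta mL.
\end{equation}

\textbf{$\delta$-DB privacy:}
\begin{equation}\label{eq:db}
I(W_\cU;Q,A)\leq\delta mL.
\end{equation}
We write $\delta=\infty$ when this condition is dropped.

\textbf{$\epsilon$-user privacy:} Whenever $\kk$ and $\kk'$ differ in one coordinate,
\begin{equation}\label{eq:dp}
\Pr\nolimits_{\kk}\{Q_n=q\}\leq e^\epsilon\Pr\nolimits_{\kk'}\{Q_n=q\}\qquad\text{for all $n$ and $q$.}
\end{equation}
The law of $A_n$ given $Q_n$ and any set of messages does not depend on $\kk$. Hence \eqref{eq:dp} is equivalent to the same bound on query--answer pairs given any set of messages, which is the form used in \cite{alpir}. Comparing sequences that differ in one request follows \cite{ppy}. Note that $\epsilon$ is a budget for each retrieval, not for the whole batch.

\textbf{Communication cost and common randomness:} A scheme has costs
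\[
D=\max_{\kk}\frac{\sum_nH(A_n)}{mL},\qquad \alpha=\frac{H(S)}{mL}.
\]
We call $D-1$ the \emph{overhead}. Let $D_m^*(\epsilon,\delta)$ and $\alpha_m^*(\epsilon,\delta)$ be the infima of $D$ and $\alpha$ over all $L$ and all schemes satisfying \eqref{eq:correct}--\eqref{eq:dp}, in the limit $\eta\to0$. The problem of \cite{alpir} is the case $m=1$. The optimal costs with batching are
\[
D_\infty^*(\epsilon,\delta)=\inf_mD_m^*(\epsilon,\delta),\qquad \alpha_\infty^*(\epsilon,\delta)=\inf_m\alpha_m^*(\epsilon,\delta).
\]

\section{Main Results and Discussion}

Our upper and lower bounds have the same form, with two different pairs of constants.

\begin{theorem}\label{thm:ub}
Define
\[
\phi_1=\begin{cases}1-\frac{N-1}N\lambda,&\lambda\leq1,\\ N^{-\lambda},&\lambda>1,\end{cases}
\qquad\qquad \delta_1=\frac N{N+\lambda}\cdot\frac{1-\phi_1}{N-1}.
\]
For every $\delta\geq0$,
\[
D_\infty^*(\epsilon,\delta)\leq D^{\rm UB}:=\frac N{N-1}-\frac{\phi_1\min(\delta,\delta_1)}{1-\phi_1},
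\qquad
\alpha_\infty^*(\epsilon,\delta)\leq\frac1{N-1}-\frac{\min(\delta,\delta_1)}{1-\phi_1}.
\]
One sequence of zero-error schemes approaches both bounds. For $\delta=\infty$, the download bound can be approached without common randomness.
\end{theorem}

\begin{theorem}\label{thm:lb}
Define
\[
\phi_2=N^{-\lfloor\lambda\rfloor}\Big(1-\frac{N-1}N\big(\lambda-\lfloor\lambda\rfloor\big)\Big),
\qquad\qquad\delta_2=\frac{1-\phi_2}{N-1}.
\]
For every $m\geq1$ and $\delta\geq0$,
\[
D_m^*(\epsilon,\delta)\geq D^{\rm LB}:=\frac N{N-1}-\frac{\phi_2\min(\delta,\delta_2)}{1-\phi_2},
\qquad
\alpha_m^*(\epsilon,\delta)\geq\frac1{N-1}-\frac{\min(\delta,\delta_2)}{1-\phi_2}.
\]
\end{theorem}

The proofs are in Sections \ref{sec:ub} and \ref{sec:lb}. If $\lambda\leq1$ or $\lambda$ is an integer, then $\phi_1=\phi_2$ and $\delta_1=\frac N{N+\lambda}\delta_2$. This gives the following exact results.

\begin{corollary}\label{cor:exact}
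If $e^\epsilon\geq K-1$ and $0\leq\delta\leq\frac{K-1}{Ne^\epsilon+K-1}$, then
\[
D_\infty^*=\frac N{N-1}-\Big(\frac{Ne^\epsilon}{(N-1)(K-1)}-1\Big)\delta,
\qquad
\alpha_\infty^*=\frac1{N-1}-\frac{Ne^\epsilon\delta}{(N-1)(K-1)}.
\]
If $\lambda$ is an integer and $0\leq\delta\leq\delta_1$, then
\[
D_\infty^*=\frac N{N-1}-\frac\delta{N^\lambda-1},
\qquad
\alpha_\infty^*=\frac1{N-1}-\frac{N^\lambda\delta}{N^\lambda-1}.
\]
\end{corollary}

In the upper bound of \eqref{eq:old}, the factor $e^\epsilon$ multiplies a saving that is exponentially small in $K$. In the second part of Corollary \ref{cor:exact}, it divides the exponent instead. The next corollary, proved in Appendix \ref{app:gap}, covers the remaining parameters as well.

\begin{corollary}\label{cor:gap}
For all $N,K\geq2$ and all $\epsilon$ and $\delta$,
\[
\frac{D^{\rm UB}-1}{D^{\rm LB}-1}\leq\frac N{N-1},\qquad\qquad \frac{D^{\rm UB}}{D^{\rm LB}}\leq\frac{N^2}{N^2-1}.
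\]
\end{corollary}

For small $\lambda$, a finer converse removes the factor $\frac N{N-1}$ and determines the gain from batching. It is proved in Section \ref{sec:gain}.

\begin{theorem}\label{thm:gain}
For $\lambda\leq1$,
\begin{align}
\frac\lambda{1+(N-1)\lambda}\ &\leq\ D_1^*(\epsilon,\infty)-1\ \leq\ \lambda,\label{eq:single}\\
\frac{\lambda(1-4\sqrt\lambda)}{N-1}\ &\leq\ D_\infty^*(\epsilon,\infty)-1\ \leq\ \frac{N\lambda}{(N-1)(N+\lambda)}.\label{eq:batch}
\end{align}
Consequently, $D_\infty^*(\epsilon,\infty)<D_1^*(\epsilon,\infty)$ whenever $\lambda<\frac{N(N-2)}{(N-1)^2}$. For fixed $N$, the ratio of the two overheads tends to $N-1$ as $\lambda\to0$, uniformly in $K$.
\end{theorem}

Table \ref{tab} compares the bounds for one choice of parameters.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\hline
Scheme of \cite{alpir} & $0.1111$\\
Scheme of \cite{zhao} & $0.0658$\\
Lower bound for a single retrieval (Theorem \ref{thm:gain}) & $0.0526$\\
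Batched scheme (Theorem \ref{thm:ub}) & $0.0110$\\
Lower bound for every batch size (Theorem \ref{thm:lb}) & $0.0100$\\
Lower bound of \cite{alpir} & $0.0001$\\
\hline
\end{tabular}
\caption{Overhead for $N=10$, $K=101$, $e^\epsilon=1000$ and $\delta=\infty$.}
\label{tab}
\end{table}

\begin{remark}[\textbf{Connections to earlier results}]\leavevmode
\begin{itemize}
\item \textbf{Perfect user privacy.} For $\epsilon=0$ we have $\phi_2=N^{-(K-1)}$, and Theorem \ref{thm:lb} equals the single-retrieval optimum of \cite{guo}. Batching therefore helps only when the user leaks.
\item \textbf{Perfect DB privacy.} For $\delta=0$, the SPIR costs of \cite{spir} are necessary for every finite $\epsilon$ and every batch size.
\item \textbf{Multi-message PIR.} For $\delta=\infty$, $D^{\rm LB}$ has the value of the converse of \cite{bu} for perfectly private retrieval of a fraction $\frac1{1+\lambda}$ of one library. Thus $\lambda$ acts as the number of undesired messages per desired message that remain after the leakage.
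\end{itemize}
\end{remark}

\section{Proof of Theorem \ref{thm:ub}: Upper Bound on $D_\infty^*(\epsilon,\delta)$}\label{sec:ub}

We first illustrate the construction, ignoring fluctuations of order $o(m)$.

\subsection{Example with $N=3$, $K=2$, $\epsilon=\ln3$, and $\delta=0.1$}

The user builds one list per DB. In each library, it puts the desired message on the list of DB$_1$ alone with probability $0.3$, and likewise for DB$_2$ and DB$_3$. With the remaining probability $0.1$, it puts the undesired message on all three lists as a decoy. Each DB sees the desired message with probability $0.3$ and the other message with probability $0.1$. The likelihood ratio is $3$.

Each list has $0.4m$ messages, but the three lists together have only $m$ distinct messages. The user recovers all of them by asking each DB for $m/3$ random linear combinations of its list. The $0.1m$ desired messages that appear on no list are then retrieved by SPIR, at a download of $0.15m$ messages. Only the decoys leak, so
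\[
D=1.15,\qquad\delta=0.1,\qquad\alpha=0.05.
\]
Both costs are optimal by Corollary \ref{cor:exact}. The scheme of \cite{alpir} has $D=1.35$ at these budgets. By \eqref{eq:single}, no single-retrieval scheme has $D<1.2$, even without DB privacy.

\subsection{General construction}

Fix $0<p\leq\frac N{N+\lambda}$, and put $\beta=p/N$ and $P=\lfloor\beta m-m^{2/3}\rfloor$. Each message is a vector of $\ell$ symbols over a field $\mathbb F$ of size $2^w$, where $N-1$ divides $\ell$. We let $w\to\infty$, then $\ell\to\infty$, then $m\to\infty$. Steps 1--3 describe a random \emph{draw} of queries, which permits decoding with high probability. Step 4 removes the failures.

\textbf{Step 1 (lists).} Independently for each library, the user does one of the following.
\begin{itemize}
\item With probability $\beta$ for each $n$, it puts the desired message on the list of DB$_n$ alone.
\item With probability $\beta e^{-\epsilon}$ for each undesired message, it puts that message on all $N$ lists.
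\item With the remaining probability $1-\beta(N+\lambda)\geq0$, it lists nothing.
\end{itemize}
DB$_n$ is sent its list $\Omega_n=\cH_n\cup\cF$, where $\cH_n$ holds its desired messages and $\cF$ holds the decoys. The DB is not told this partition. Dummy requests were already used in \cite{toledo}; here it matters that all DBs receive the same ones.

Call the lists \emph{typical} if $|\cH_n|\geq P$ for all $n$ and $|\cF|\leq\lambda\beta m+m^{2/3}$. By Chebyshev's inequality, this has probability tending to one. For typical lists, let $\cP_n$ consist of the first $P$ elements of $\cH_n$ in library order. Steps 2 and 3 assume typical lists.

\textbf{Step 2 (the other desired messages).} The $m-NP$ desired messages outside $\bigcup_n\cP_n$ are retrieved one at a time by the SPIR scheme of \cite{spir}, applied to all $mK$ messages. We recall that scheme. Every message is split into $N-1$ sub-packets. DB$_N$ receives a uniformly random set of sub-packets. DB$_n$, $n<N$, receives the same set with the $n$th sub-packet of the target toggled. Each DB returns the sum of its set plus a fresh uniform key of $\frac{L}{N-1}$ bits, common to all DBs.

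Each query is uniform whatever the target. The answer $Z$ of DB$_N$ is uniform and independent of the messages. The other answers equal $Z$ plus one sub-packet of the target.

\textbf{Step 3 for $\lambda\leq1$ (dense combinations).} Each DB is asked for
\[
M=P+\big\lceil(\lambda\beta m+m^{2/3})/N\big\rceil
\]
linear combinations of the messages on its list. The coefficients are independent uniform elements of $\mathbb F$, as in random linear network coding \cite{ho}.

\textbf{Step 3 for $\lambda>1$ (sparse combinations).} A \emph{random form} on a set of messages is generated as follows. Select each message independently with probability $1-N^{-1/P}$. Give each selected message an independent uniform coefficient vector in $\mathbb F^\ell$. The value of the form is the sum of the inner products of the selected messages with their vectors. The form is \emph{empty} if nothing is selected. On a set of size $P$, this has probability exactly $1/N$.

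The user makes $\tau=\lceil\frac N{N-1}P(\ell+\ell^{2/3})\rceil$ independent requests of the following kind, all sent at once.
\begin{enumerate}
\item Draw one random form $f$ on $\cF$, and a uniform index $n_0\in[1:N]$.
\item Let $f_{n_0}$ be empty. For $n\neq n_0$, draw a random form $f_n$ on $\cP_n$ conditioned on being nonempty.
\item For each $n$, draw a random form $f_n'$ on $\cH_n\setminus\cP_n$.
\item Send $f+f_n+f_n'$ to DB$_n$, which returns its value unless it is empty.
\end{enumerate}
Since $\Pr\{n_0=n\}=1/N$, the form $f_n$ is an unconditioned random form on $\cP_n$. Hence DB$_n$ sees $\tau$ independent random forms on $\Omega_n$. Asking one DB for the interference alone is the device used in \cite{tsc,alpir,whs}.

In both cases, given $\kk$ and all the lists, the queries of Steps 2 and 3 to DB$_n$ have a law $\kappa(\cdot\mid\Omega_n)$ that depends only on $\Omega_n$. For atypical lists, we complete the draw by sampling from $\kappa(\cdot\mid\Omega_n)$ independently for each DB.

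\textbf{Analysis of correctness:} We use the following standard fact. Suppose that each entry of a matrix with $c$ columns is either zero or an independent uniform element of $\mathbb F$. Suppose also that the columns can be matched to distinct rows through random entries. Then a $c\times c$ minor is a nonzero polynomial of degree $c$. By the Schwartz--Zippel lemma, the matrix has rank $c$ with probability at least $1-c/|\mathbb F|$.

After Step 2, the user knows the messages in $\cH_n\setminus\cP_n$ and can subtract them.

For $\lambda\leq1$, split $\cF$ into $N$ groups of size at most $M-P$. Match $\cP_n$ and the $n$th group to the equations from DB$_n$. The system then determines all listed messages with probability tending to one.

For $\lambda>1$, the answer of DB$_{n_0}$ gives the value of $f$, and the other answers then give the values of the $f_n$. Assign each nonempty $f_n$ to a uniformly chosen message that it selects. Each message of $\cP_n$ receives a binomial number of forms, with mean $\tau\frac{N-1}{NP}\geq\ell+\ell^{2/3}$. As $\ell\to\infty$, all these messages receive at least $\ell$ forms with probability tending to one. The $P\ell$ symbols of $\cP_n$ can then be matched to distinct forms, and the fact above applies.

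Call a draw \emph{good} if its lists are typical and these systems have full column rank. Let $\zeta$ be the probability of a bad draw. We have shown that $\zeta\to0$. Relabelling the messages within each library shows that $\zeta$ does not depend on $\kk$.

\textbf{Step 4 (zero error).} Put $C=1+\frac\zeta{N-1}$. With probability $\frac{1-\zeta}C$, the user sends a draw conditioned on being good. With probability $\frac{N\zeta}{(N-1)C}$, it takes a draw conditioned on being bad and replaces the query of one uniformly chosen DB by a symbol $\star$. This symbol requests all $mK$ messages. Decoding now always succeeds.

\textbf{Proof of $\epsilon$-user privacy:} Let $\mu_{n,\kk}$ be the law of the query to DB$_n$ in an unconditioned draw. A given query of a bad draw is left unchanged with probability $\frac{N-1}N$. Therefore
\[
\Pr\nolimits_\kk\{Q_n=q\}=\frac{\mu_{n,\kk}(q)}C\quad(q\neq\star),
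\qquad
\Pr\nolimits_\kk\{Q_n=\star\}=\frac\zeta{(N-1)C}.
\]
The second probability does not depend on $\kk$. In the first, $\mu_{n,\kk}(q)$ is the probability of the list $\Omega_n$ times a factor $\kappa$ that does not depend on $\kk$. The probability of the list is a product over libraries. Library $i$ contributes $\beta$ if its desired message is listed, $\beta e^{-\epsilon}$ if another message is listed, and $1-\beta(1+\lambda)$ if none is. Changing $k_i$ changes only this factor, and by a ratio of at most $e^\epsilon$. This proves \eqref{eq:dp}.

\textbf{Analysis of $\delta$-DB privacy:} A bad draw is used with probability at most $2\zeta$. Its contribution to the normalized leakage, and that of the answer to $\star$ to the normalized download, are at most $2\zeta K\to0$.

For fixed good queries, independence of the messages gives $I(W_\cU;A)\leq I(W_\cU;A\mid W_\cD)$. Given $W_\cD$, the answers of Step 2 are functions of the variables $Z$, which are jointly independent of the messages. Only Step 3 can therefore leak.

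For $\lambda\leq1$, its answers are functions of $W_\cD$ and the decoys. The expected leakage is at most $\E|\cF|\ell=p\frac\lambda Nm\ell$ symbols.

For $\lambda>1$, its answers are functions of $W_\cD$ and the values of the nonempty forms $f$. By Jensen's inequality, the expected number of these is at most
\[
\tau\,\E\big[1-N^{-|\cF|/P}\big]\leq\tau\big(1-N^{-\lambda\beta m/P}\big)=\Big(p\,\frac{1-N^{-\lambda}}{N-1}+o(1)\Big)m\ell .
\]
In both cases, the normalized leakage is at most $p\frac{1-\phi_1}{N-1}+o(1)$.

\textbf{Analysis of download cost:} The number of symbols in an answer is bounded independently of $w$. Its entropy is thus negligible, and it suffices to count expected symbols. For $\lambda\leq1$, Step 3 downloads $NM\ell=(p+p\frac\lambda N+o(1))m\ell$ symbols. For $\lambda>1$, it downloads
\[
\tau\sum_n\E\big[1-N^{-|\Omega_n|/P}\big]\leq N\tau\big(1-N^{-(1+\lambda)\beta m/P}\big)=\Big(p\,\frac{N-N^{-\lambda}}{N-1}+o(1)\Big)m\ell .
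\]
Both expressions equal $(p\frac{N-\phi_1}{N-1}+o(1))m\ell$. After adding Step 2, the download, leakage and common randomness are in the limit at most
\[
\frac N{N-1}-\frac{p\,\phi_1}{N-1},\qquad \frac{p(1-\phi_1)}{N-1},\qquad\frac{1-p}{N-1}.
\]
For $\delta>0$, let $p$ increase to $\frac{(N-1)\min(\delta,\delta_1)}{1-\phi_1}$. For $\delta=0$, use Step 2 for all $m$ messages. For $\delta=\infty$, the keys can be omitted without affecting correctness, user privacy or the download bound. This proves Theorem \ref{thm:ub}.

\section{Proof of Theorem \ref{thm:lb}: Lower Bound on $D_m^*(\epsilon,\delta)$}\label{sec:lb}

Fix any scheme, and put $r=e^\epsilon$. For a realization $q=(q_1,\dots,q_N)$ of the queries and a set $T$ of message indices, define
\[
\rho_n(T)=\frac{H(A_n\mid W_{T^c},Q_n=q_n)}L,\qquad
g(T)=\frac{H(A\mid W_{T^c},Q=q)}L,\qquad
\xi=\frac{H(W_\cD\mid A,Q=q)}L .
\]
For disjoint $B$ and $T$, write $\rho_n(B\mid T)=\rho_n(T\cup B)-\rho_n(T)$, and similarly for $g$. Unless stated otherwise, expectations are over a uniform demand, the queries, and any auxiliary sampling. Given the demand, that sampling is independent of the queries.

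The function $\rho_n$ is determined by $Q_n$. We use user privacy in the following form: for any function $F\geq0$ of $Q_n$, and demands that differ in one coordinate,
\begin{equation}\label{eq:F}
\E_{\kk}F\leq r\,\E_{\kk'}F.
\end{equation}

We need two lemmas, proved in Appendices \ref{app:basic} and \ref{app:one}. The first collects standard entropy relations.

\begin{lemma}\label{lem:basic}
Each $\rho_n$ is nonnegative, nondecreasing and submodular, and one message increases it by at most $1$. The same holds for $g$. Moreover,
\begin{gather}
\rho_n(T)\leq g(T),\qquad\rho_n(B\mid T)\leq g(B\mid T),\label{eq:dom}\\
\sum_n\rho_n(T\cup B)\geq g(T)+|B|-\xi\qquad(T\subseteq\cU,\ B\subseteq\cD),\label{eq:dec}\\
\E\xi\leq\eta m,\qquad \E g(\cU)\leq(D-1+\eta)m,\qquad\E g(\cU\mid\emptyset)\leq(\delta+\eta)m,\qquad g(\emptyset)\leq\alpha m.\label{eq:cost}
\end{gather}
\end{lemma}

For real $t\in[0,K-1]$, a \emph{$t$-sample} of library $i$ is a uniformly random subset of $\cU_i$ whose size is $\lfloor t\rfloor$ or $\lceil t\rceil$, with mean $t$. The second lemma says that $r$ undesired messages contribute at least as much entropy to an answer as the desired message does.

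\begin{lemma}\label{lem:one}
Fix $n$, a library $i$, the demands in the other libraries, and a set $R$ of messages outside library $i$. Let $k_i$ be uniform, let $T_t$ be a $t$-sample of library $i$, and put
\[
y(t)=\E\rho_n(R\cup T_t),\qquad x(t)=\E\rho_n(R\cup T_t\cup\{v_i\}).
\]
Then $x$ and $y$ are concave, and
\begin{align}
x(j+1)-y(j+1)&\leq r\,[x(j+1)-x(j)],&&j=0,\dots,K-2,\label{eq:step}\\
y(t+r)&\geq x(t),&&t\geq0,\ t+r\leq K-1,\label{eq:full}\\
y(\theta r)&\geq\theta x(0)+(1-\theta)y(0),&&0\leq\theta\leq1,\ \theta r\leq K-1.\label{eq:frac}
\end{align}
\end{lemma}

Inequalities \eqref{eq:full} and \eqref{eq:frac} carry no multiplicative loss, so they can be applied to any number of libraries in succession. Let $U_t$ be the union of independent $t$-samples of all libraries, and define
\[
Y(t)=\frac1{Nm}\sum_n\E\rho_n(U_t),\qquad X(t)=\frac1{Nm}\sum_n\E\rho_n(U_t\cup\cD).
\]
Start from the set $U_t\cup\cD$. For $i=1,\dots,m$ in turn, replace its part in library $i$ by a fresh $(t+r)$-sample. At step $i$, condition on the other demands and on the part $R$ of the set outside library $i$. Under this conditioning, $k_i$ is still uniform and the law of the query given $\kk$ is unchanged. By \eqref{eq:full}, no step decreases $\E\rho_n$. Hence
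\begin{equation}\label{eq:hyb1}
Y(t+r)\geq X(t)\qquad(t\geq0,\ t+r\leq K-1).
\end{equation}

Next, let $\cD_\theta$ contain each desired message independently with probability $\theta$. The same replacement argument with \eqref{eq:frac} gives $\E\rho_n(U_{\theta r})\geq\E\rho_n(\cD_\theta)$. By submodularity,
\[
\E\rho_n(\cD_\theta\mid\emptyset)\geq\theta\sum_i\E\rho_n(v_i\mid\{v_1,\dots,v_{i-1}\})=\theta\,\E\rho_n(\cD\mid\emptyset).
\]
Therefore
\begin{equation}\label{eq:hyb2}
Y(\theta r)\geq\theta X(0)+(1-\theta)Y(0)\qquad(0\leq\theta\leq1,\ \theta r\leq K-1).
\end{equation}

We can now run a recursion of the kind used in \cite{sj,bu,alpir}, with steps of length $r$. By \eqref{eq:dom} and \eqref{eq:dec}, $NX(t)\geq1-\eta+Y(t)$. In terms of $\Gamma(t)=\frac{1-\eta}{N-1}-Y(t)$, this reads $\frac{1-\eta}{N-1}-X(t)\leq\Gamma(t)/N$. So \eqref{eq:hyb1} and \eqref{eq:hyb2} yield
\[
\Gamma(t+r)\leq\frac{\Gamma(t)}N,\qquad\Gamma(\theta r)\leq\Big(1-\frac{N-1}N\theta\Big)\Gamma(0).
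\]
Since $K-1=\lambda r$, one fractional step with $\theta=\lambda-\lfloor\lambda\rfloor$, followed by $\lfloor\lambda\rfloor$ full steps, gives
\begin{equation}\label{eq:contract}
\Gamma(K-1)\leq\phi_2\,\Gamma(0).
\end{equation}
By \eqref{eq:dom} and \eqref{eq:cost}, $\Gamma(0)-\Gamma(K-1)=Y(K-1)-Y(0)\leq\delta+\eta$. Together with \eqref{eq:contract} and $Y(0)\geq0$, this shows that
\begin{equation}\label{eq:gamma}
\Gamma(0)\leq\min\Big(\frac{\delta+\eta}{1-\phi_2},\frac1{N-1}\Big)=\frac{\min(\delta+\eta,\delta_2)}{1-\phi_2}.
\end{equation}
Finally, \eqref{eq:dom}, \eqref{eq:cost} and \eqref{eq:contract} give
\[
D\geq1-\eta+Y(K-1)=\frac{N(1-\eta)}{N-1}-\Gamma(K-1)\geq\frac{N(1-\eta)}{N-1}-\phi_2\,\Gamma(0).
\]
Substituting \eqref{eq:gamma} and letting $\eta\to0$ proves the bound on the download cost.

\subsection{Lower bound on the common randomness}

By \eqref{eq:dom} and \eqref{eq:cost}, $\alpha\geq Y(0)=\frac{1-\eta}{N-1}-\Gamma(0)$. Substituting \eqref{eq:gamma} and letting $\eta\to0$ completes the proof of Theorem \ref{thm:lb}.

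\section{Proof of Theorem \ref{thm:gain}: The Gain from Batching}\label{sec:gain}

The upper bound in \eqref{eq:single} follows from \eqref{eq:zhao} and $(1+s)^{-(K-1)}\geq1-(K-1)s$. The upper bound in \eqref{eq:batch} is Theorem \ref{thm:ub}. The last two claims of the theorem follow by comparing \eqref{eq:single} with \eqref{eq:batch}. It remains to prove the two lower bounds. We keep the notation of Section \ref{sec:lb}.

\subsection{A single retrieval}

Let $m=1$. Apply \eqref{eq:step} with $j=K-2$ and $R=\emptyset$, average over $n$, and use concavity. This gives
\[
X(K-1)-Y(K-1)\leq\frac{X(K-1)-X(0)}\lambda .
\]
Put $\omega=NX(K-1)-(1-\eta)$, so that $\omega\leq D-1+\eta$. By \eqref{eq:dom} and \eqref{eq:dec}, we have $Y(K-1)\leq\omega$ and $NX(0)\geq1-\eta$. Multiplying the last display by $N$ gives $1-\eta-(N-1)\omega\leq\omega/\lambda$. Letting $\eta\to0$ proves \eqref{eq:single}.

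\subsection{Arbitrary batches}

The idea is that a decoy provides no cover at a DB that visibly supplies the desired message of the same library. It can provide cover at all $N$ DBs only if that desired message is hidden among other messages, and such hiding has its own cost.

Fix any $m$. We may assume $\lambda<\frac1{16}$, since the bound is trivial otherwise. Mark each library independently with probability $u=\sqrt{2\lambda}$. Let $J$ be the set of unmarked libraries, and put
\[
R_0=\bigcup_{j\notin J}\cU_j,\qquad R_i=R_0\cup\bigcup_{j\in J,\ j<i}\cU_j\quad(i\in J).
\]
For $i\in J$, define
\[
x_{n,i}=\rho_n(v_i\mid R_i),\quad y_{n,i}=\rho_n(\cU_i\mid R_i),\quad c_{n,i}=\rho_n(v_i\mid R_0),\quad z_{n,i}=\rho_n(\cU_i\mid R_0).
\]

\textbf{An inequality for one library.} Condition on the marks, with $i\in J$, and on the demands outside library $i$. This fixes $R_0$ and $R_i$. We claim that
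\begin{equation}\label{eq:weighted}
\lambda\,\E[x_{n,i}-y_{n,i}-z_{n,i}]\leq\E\big[\min(y_{n,i},1)(1-c_{n,i})\big].
\end{equation}
For a subset $T$ of library $i$, let $\sigma(T)=\min(1,\rho_n(T\mid R_i))$. Fix $j\in[0:K-2]$. Choose uniformly two distinct messages $a,b$ of library $i$ and a set $T$ of $j$ others. The quantity
\[
F=\big[\sigma(T\cup\{a\})-\sigma(T)\big]\big[1-\rho_n(b\mid R_0)\big]
\]
is a function of $Q_n$, and both factors lie in $[0,1]$.

If $a$ is desired, the first factor is at least $x_{n,i}-y_{n,i}$, and $\rho_n(b\mid R_0)\leq z_{n,i}$. Hence $F\geq x_{n,i}-y_{n,i}-z_{n,i}$.

If $b$ is desired, the second factor is $1-c_{n,i}$. The first factor, averaged over $(a,T)$ and summed over $j$, telescopes to $\sigma(\cU_i)=\min(y_{n,i},1)$.

Apply \eqref{eq:F} to these two demands, average over $(a,b,T)$, and sum over the $K-1$ values of $j$. This proves \eqref{eq:weighted}.

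\textbf{Summing the right side.} Submodularity, \eqref{eq:dom} and \eqref{eq:dec} imply
\begin{equation}\label{eq:supply}
\sum_n\sum_{v\in B}\rho_n(v\mid T)\geq\sum_n\rho_n(B\mid T)\geq|B|-\xi-(N-1)g(T)\qquad(T\subseteq\cU,\ B\subseteq\cD).
\end{equation}
Let $G_i=g(\cU_i\mid R_i)$, and write $s^+=\max(s,0)$. Since $y_{n,i}\leq G_i$ and $c_{n,i}\leq1$,
\[
\sum_n\min(y_{n,i},1)(1-c_{n,i})\leq\min(G_i,1)\Big(N-\sum_nc_{n,i}\Big)\leq(N-1)G_i+\Big(1-\sum_nc_{n,i}\Big)^+ .
\]
The terms $G_i$ sum to $g(\cU)-g(R_0)$. Apply \eqref{eq:supply} with $T=R_0$ and $B=\{v_i:i\in J,\ \sum_nc_{n,i}<1\}$. It shows that the positive parts sum to at most $(N-1)g(R_0)+\xi$. Hence
\begin{equation}\label{eq:rhs}
\sum_{i\in J}\sum_n\min(y_{n,i},1)(1-c_{n,i})\leq(N-1)g(\cU)+\xi .
\end{equation}

\textbf{Summing the left side.} We have $x_{n,i}\geq\rho_n(v_i\mid\cU)$ and $y_{n,i}\leq G_i$. So \eqref{eq:supply} with $T=\cU$ gives
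\[
\sum_{i\in J}\sum_nx_{n,i}\geq|J|-\xi-(N-1)g(\cU),\qquad\text{while}\qquad\sum_{i\in J}\sum_ny_{n,i}\leq Ng(\cU).
\]
The set $R_0\setminus\cU_i$ does not depend on the mark of library $i$. Therefore
\[
\E\sum_{i\in J}z_{n,i}=\frac{1-u}u\,\E\sum_{i\notin J}\rho_n(\cU_i\mid R_0\setminus\cU_i)\overset{(a)}\leq\frac{1-u}u\,\E\rho_n(R_0)\leq\frac{1-u}u\,\E g(\cU),
\]
where $(a)$ is submodularity.

\textbf{Combining the bounds.} Put $\gamma=(N-1)\E g(\cU)/m$, and note that $N\,\E g(\cU)/m\leq2\gamma$. Summing \eqref{eq:weighted} over $n$ and $i\in J$, and averaging, gives
\[
\lambda\Big(1-u-\eta-\gamma-\frac{2\gamma}u\Big)\leq\gamma+\eta .
\]
With $u=\sqrt{2\lambda}$, we obtain
\[
\gamma+2\eta\geq\lambda\,\frac{1-\sqrt{2\lambda}}{1+\lambda+\sqrt{2\lambda}}\geq\lambda\big(1-2\sqrt{2\lambda}-\lambda\big)\geq\lambda(1-4\sqrt\lambda).
\]
By \eqref{eq:cost}, $\gamma\leq(N-1)(D-1+\eta)$. Letting $\eta\to0$ proves \eqref{eq:batch}.

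\section{Conclusions}

Under the leakage budgets of AL-PIR, independent retrievals can be cheaper together than apart, which is impossible under perfect user privacy. We determined the optimal download cost and common randomness with batching for $\delta\leq\delta_1$, when $\lambda\leq1$ or $\lambda$ is an integer. Without a DB privacy constraint, we showed that batching divides the optimal overhead by $N-1$ in the limit $\lambda\to0$. For $\epsilon>0$, the exact cost remains open when $\delta>\delta_1$, and when $\delta>0$ and $\lambda>1$ is not an integer. There our bounds on the overhead differ by at most a factor of $\frac N{N-1}$. Our scheme needs large batches and long messages, and we have not determined how large a batch the gain requires.

\appendix

\section{Proof of Corollary \ref{cor:gap}}\label{app:gap}

We always have $D^{\rm UB}-1\leq\frac1{N-1}$ and $D^{\rm LB}-1\geq\delta_2$. If $\lambda>1$, then $\delta_2\geq\frac1N$, which gives the first claim. If $\lambda\leq1$ and $\delta\leq\delta_1$, the two bounds coincide. If $\lambda\leq1$ and $\delta>\delta_1$, then $D^{\rm UB}-1=\frac{N\lambda}{(N-1)(N+\lambda)}\leq\frac\lambda{N-1}$, while $\delta_2=\frac\lambda N$.

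For the second claim, put $s=D^{\rm UB}-1$. The ratio is at most $(1+s)/(1+\frac{N-1}Ns)$. This increases with $s$ and equals $\frac{N^2}{N^2-1}$ at $s=\frac1{N-1}$.

\section{Proof of Lemma \ref{lem:basic}}\label{app:basic}

Fix the queries, which leaves the law of the messages and $S$ unchanged. Since the messages are independent,
\[
L\rho_n(B\mid T)=I(W_B;A_n\mid W_{(T\cup B)^c})=I(W_B;A_n,W_{(T\cup B)^c}).
\]
This quantity lies in $[0,|B|L]$ and does not increase when $T$ grows. Replacing $A_n$ by $A$ gives $Lg(B\mid T)$ and cannot decrease it. Also, $\rho_n(T)\leq g(T)\leq\sum_{n'}\rho_{n'}(T)$ by monotonicity and subadditivity of entropy. This proves the first assertions and \eqref{eq:dom}.

For $T\subseteq\cU$ and $B\subseteq\cD$,
\[
Lg(B\mid T)=|B|L-H(W_B\mid A,W_{(T\cup B)^c})\geq(|B|-\xi)L,
\]
which gives \eqref{eq:dec}.

The first bound in \eqref{eq:cost} is \eqref{eq:correct}. The second follows from \eqref{eq:dec} with $T=\cU$ and $B=\cD$, because $\sum_n\E\rho_n(\cU\cup\cD)\leq Dm$. For the third, note that
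\[
Lg(\cU\mid\emptyset)=I(W_\cU;A,W_\cD)\leq I(W_\cU;A)+\xi L,
\]
then average over the queries and apply \eqref{eq:db}. The fourth holds because $A$ is a function of $S$ once the messages and queries are fixed.

\section{Proof of Lemma \ref{lem:one}}\label{app:one}

The functions $x$ and $y$ are linear between consecutive integers. Their slopes on $[j,j+1]$ are the expected increments from adding a random undesired message to $j$ others. By submodularity, these slopes are nonincreasing in $j$, so both functions are concave. Also by submodularity, the slope of $y$ on $[j,j+1]$ is at least
\[
s_j:=x(j+1)-x(j)\geq0.
\]

\textbf{Proof of \eqref{eq:step}.} Choose uniformly two distinct messages $a,b$ of library $i$ and a set $T$ of $j$ others. Let $F=\rho_n(a\mid R\cup T\cup\{b\})\geq0$. When $a$ is desired, the average of $F$ is $x(j+1)-y(j+1)$. When $b$ is desired, it is $s_j$. So \eqref{eq:F} gives \eqref{eq:step}, which we rewrite as
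\begin{equation}\label{eq:step2}
y(j+1)\geq x(j+1)-rs_j=x(j)-(r-1)s_j .
\end{equation}

\textbf{Proof of \eqref{eq:full}.} Let $t'=t+r-1\in[0,K-2]$ and $j=\lfloor t'\rfloor$. We claim that
\[
y(t'+1)\geq x(t')-(r-1)s_j .
\]
If $t'=j$, this is \eqref{eq:step2}. Otherwise $j+1\leq K-2$, and we interpolate between \eqref{eq:step2} at $j$ and at $j+1$, using $s_{j+1}\leq s_j$. On $[0,t']$, the slope of $x$ is at least $s_j$. Hence $x(t')-x(t)\geq(r-1)s_j$, and \eqref{eq:full} follows.

\textbf{Proof of \eqref{eq:frac}.} The inequality is an equality at $\theta=0$. By concavity of $y$, it suffices to prove it at the largest allowed value, $\theta=\min(1,\lambda)$. If $\lambda\geq1$, this is \eqref{eq:full} with $t=0$.

If $\lambda<1$, put $s=s_{K-2}$. All slopes of $x$ and $y$ are at least $s$. Using \eqref{eq:step2} for the first inequality below, we get
\[
y(K-1)\geq x(K-1)-rs\geq x(0)+(K-1-r)s,\qquad y(K-1)\geq y(0)+(K-1)s .
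\]
Add these two bounds with weights $\lambda$ and $1-\lambda$. The coefficient of $s$ is $K-1-\lambda r=0$. Therefore $y(\lambda r)\geq\lambda x(0)+(1-\lambda)y(0)$, as required.

\end{document}
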